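# The Value of Sharing in Norm-Regularized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much $\ell_{p,q}$ group norm a ReLU network can save by using its hidden units more than once. For $1/p+1/q\ge1$, fixed depth $d$ and width $H$, the largest saving is a factor of order $H^{(d-1)(d-2)/(2q)}$, and a network without sharing cannot recover it by being larger or deeper.

**Keywords:** Feed-forward neural networks, weight decay, fan-out, lower bounds

## 1. Introduction

A deep network can compute a feature once and use it many times. The effect of this sharing on the *size* of a network is well understood: composing zigzag functions gives small networks with exponentially many linear pieces (Telgarsky, 2016).

When capacity is controlled by a norm, a saving in size need not be worth anything. Neyshabur, Tomioka and Srebro (2015), henceforth NTS, proved that under per-unit regularization every function has an optimal representation as a *tree*, in which each hidden unit feeds only one other unit. They regarded this indifference to sharing as a defect of per-unit regularization.

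How far does their theorem extend? Are trees optimal, or nearly so, for weight decay and the other group norms they introduced? If not, how much is sharing worth, and how many times must a unit be reused to collect the benefit?

We answer these questions for all $\ell_{p,q}$ group norms with $p<\infty$. In Section 3 we show that, whenever the norm controls capacity, reducing the fan-out of a depth-$d$ network from $H$ to $F$ costs a factor
$$\Theta\Big((H/F)^{(d-1)(d-2)/(2q)}\Big)$$
in the worst case. The upper bound comes from duplicating units. Our main result is the matching lower bound. It holds for binary classification in a dimension independent of $H$, and against networks of unlimited width that need only attain the margin on slightly more than half of the data. Section 4 specializes it to per-unit and overall regularization. Section 5 extends it to trees of any depth.

The closest earlier work on sharing is by Shenouda et al. (2024), who show that weight decay encourages different outputs to use the same neurons. Ongie and Parhi (2026) show that weight decay induces a quasi-norm, whose unit ball is non-convex for deep networks with several inputs and outputs. Parkinson et al. (2024) separate depths two and three in norm. We know of no earlier norm separation between deep trees and general networks with a single output.

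Our proof borrows three ideas. The first is Telgarsky's iterated zigzag. The second is to place many copies of a hard function so that few are cut by any one hyperplane, and thereby eliminate a competitor's first layer. This is due to Safran (2026), building on Safran, Reichman and Valiant (2024); we need a version that counts weight instead of neurons. The third is to measure a univariate function by its changes of slope (Savarese et al., 2019; Nakhleh and Nowak, 2025, 2026). The new step is to measure those changes in a different quasi-norm at each layer of the tree, and to use layer elimination to pass cheaply from one quasi-norm to the next.

## 2. Preliminaries: Networks, Trees and Group Norms

A network $W$ of depth $d$ computes
$$z^1=W_1x+b_1,\qquad z^k=W_k[z^{k-1}]_++b_k,\qquad f_W(x)=z^d\in\mathbb R .$$
We write $z_v$ for the pre-activation of unit $v$, as a function of $x$, and $w_{vu}$ for the weight from $u$ to $v$. The *children* of $v$ are the units $u$ with $w_{vu}\ne0$.

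The *width* is the size of the largest hidden layer. The *fan-out* is the largest number of non-zero weights leaving a hidden unit, so it is at most the width. A *tree* is a network of fan-out at most one. Inputs may be read any number of times.

Let $1\le p<\infty$ and $1\le q\le\infty$. The norm $\|W_k\|_{p,q}$ is the $\ell_q$ norm of the $\ell_p$ norms of the rows. Following NTS, set
$$\gamma_{p,q}(W)=\prod_{k}\|W_k\|_{p,q}.$$
For $q<\infty$, the additive penalty $\sum_k\|W_k\|_{p,q}^q$ equals $d\,\gamma_{p,q}^{q/d}$ once the layers are balanced. We abbreviate
$$r=\frac1p+\frac1q,\qquad s_k=\frac1p+\frac{k-1}{q},\qquad \beta=\frac{(d-1)(d-2)}{2q}.$$
NTS obtain width-independent capacity control when $r\ge1$.

Biases are not penalized here, whereas NTS supply them through a constant input coordinate. Our results hold in both models, since the lower bounds allow free biases and the network we construct uses none.

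A function $f$ has *unit margin* at a point $x$ with label $\sigma\in\{\pm1\}$ if $\sigma f(x)\ge1$. It has *advantage* $\delta\in(0,\frac12]$ on a finite labeled set if it has unit margin on at least a $\frac12+\delta$ fraction of the set.

## 3. Group Norm and Fan-Out

### 3.1 Unrolling

NTS turn a network into a tree by duplicating units. We first record what duplication costs for general $q$.

**Theorem 1.** *Let $W$ have depth $d\ge 2$ and fan-out at most $H$. For every integer $F\ge1$, some network $W'$ of depth $d$ and fan-out at most $F$ computes the same function, with*
$$\gamma_{p,q}(W')\le\lceil H/F\rceil^{\beta}\,\gamma_{p,q}(W).$$

**Proof.** Let $J=\lceil H/F\rceil$ and make $J^{d-1-k}$ copies of each unit in hidden layer $k$. Units in layer $d-1$ feed only the output. For $k<d-1$, the value of a unit is needed by at most $HJ^{d-2-k}\le FJ^{d-1-k}$ copies in the next layer, so each of its own copies need serve at most $F$ of them. Every new row has the same non-zero entries as the row it copies. The norm of layer $k$ is thus multiplied by $J^{(d-1-k)/q}$, and these exponents sum to $\beta$. ∎

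### 3.2 Tightness

Duplication can be very wasteful. The natural network for a composition of $d-1$ zigzags, each with $H$ pieces of slope $\pm1$, has norm of order $H^{(d-1)r}$. A two-layer network with one unit for each of the $H^{d-1}$ pieces is a tree, and its norm has the same order. So the standard example of the power of sharing gains nothing in norm from this deep representation. Nevertheless, Theorem 1 cannot be improved in general.

**Theorem 2.** *For every $d\ge3$ there are constants $A,D$ such that for all sufficiently large $H$ there exist*

- *a labeled set $S$ of integer points, in dimension at most $D$ and with coordinates bounded by $H^A$, and*
- *a bias-free network $W^*$ of depth $d$ and width at most $H$, with unit margin on all of $S$,*

*with the following property. Let $q<\infty$ and $r\ge1$. Every network $W$ of depth at most $d$ and fan-out at most $F$ that has advantage $\delta$ on $S$ satisfies*
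$$\gamma_{p,q}(W)\ \ge\ c\,\delta^{d}\,(H/F)^{\beta}\,\gamma_{p,q}(W^*),$$
*where $c>0$ depends only on $d,p,q$.*

In particular, the bound applies to every such network that computes $f_{W^*}$ exactly.

**Proof sketch.** By Theorem 1 it suffices to treat trees. We compose $d-1$ zigzags with $n\approx H/2$ pieces each, and after each one we shift the coordinates by a nonlinear function of fresh *address* variables. Fixing the addresses leaves a line on which the labels oscillate $n^{d-1}$ times. The vector of slope changes of a good predictor along this line has $\ell_{1/s_d}$ quasi-norm at least of order $n^{(d-1)s_d}$.

Layer $k$ of a tree naturally controls this vector in $\ell_{1/s_k}$ (Theorem 3 below). Passing to $\ell_{1/s_{k+1}}$ costs the size of its support to the power $1/q$. For random addresses, a pre-activation in layer $k$ is almost affine on each of $n^{k-1}$ blocks of the line, so that support is effectively of size $O(n^{k-1})$. The total loss is $\prod_{k<d}n^{(k-1)/q}=n^\beta$. This leaves a lower bound of order
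$$n^{(d-1)s_d-\beta}=n^{(d-1)r+\beta},$$
while $\gamma_{p,q}(W^*)=O(n^{(d-1)r})$. The complete proof is in Appendices A and B. ∎

### 3.3 The Norm of a Tree

For a first-layer unit $v$ of a tree, let $T(v)$ be the $\ell_p$ norm of its incoming weights. For $v$ in layer $k\ge2$, let
$$T(v)=\Big(\sum_u\big(|w_{vu}|\,T(u)\big)^{1/s_k}\Big)^{s_k}.\tag{1}$$
Write $T(W)$ for the value at the output. If $T(v)>0$, the *share* of a child $u$ is $\rho_u=(|w_{vu}|T(u)/T(v))^{1/s_k}$. The shares of the children sum to one.

To *rescale* a hidden unit $v$ is to multiply its incoming weights and bias by a positive number and divide its outgoing weight by the same number. This multiplies $T(v)$ by that number. It preserves the computed function, the shares, and all other values of $T$.

**Theorem 3.** *Every tree satisfies $T(W)\le\gamma_{p,q}(W)$. Some tree $W'$ of the same depth computes the same function and has $\gamma_{p,q}(W')=T(W)$.*

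**Proof.** Let $\Lambda_k$ be the $\ell_{q/k}$ quasi-norm of the values $T(v)$ in layer $k$, so that $\Lambda_1=\|W_1\|_{p,q}$. For $v$ in layer $k\ge2$, Hölder's inequality gives
$$T(v)\le\|(w_{vu})_u\|_p\;\big\|(T(u))_{u\text{ child of }v}\big\|_{q/(k-1)}.$$
Different units have disjoint sets of children. A second application of Hölder's inequality, over $v$, therefore gives $\Lambda_k\le\|W_k\|_{p,q}\Lambda_{k-1}$. This proves the first claim.

For the second, assume $T(W)>0$, since otherwise $f_W$ is constant. Units with $T(v)=0$ compute constants and can be absorbed into biases. Then delete all units not connected to the output. Give the output mass $\eta=1$, and give each child $u$ of $v$ mass $\eta_u=\rho_u\eta_v$. The masses in each layer sum to one.

Rescale so that $T(v)=\eta_v^{k/q}$ in every hidden layer $k$. For hidden $v$ in layer $k\ge2$,
$$|w_{vu}|=\rho_u^{s_k}\,T(v)/T(u)=\rho_u^{1/p}\eta_v^{1/q}.$$
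Thus the row of every hidden unit $v$ has $\ell_p$ norm $\eta_v^{1/q}$, and every hidden layer has group norm one. The same computation gives the output row norm $T(W)$. ∎

## 4. Per-Unit and Overall Regularization

We can now say exactly when the tree theorem of NTS holds.

**Corollary 4.** *Let $d\ge2$. The infimum of $\gamma_{p,q}$ over depth-$d$ trees computing $f$ equals the infimum over all depth-$d$ networks computing $f$, for every $f$ in every dimension, if and only if $q=\infty$, or $d=2$, or $r<1$. In all other cases the ratio is unbounded already in a fixed dimension.*

**Proof.** If $q=\infty$ or $d=2$, then $\beta=0$ in Theorem 1. If $r<1$, replace each first-layer unit by $J$ copies and divide their outgoing weights by $J$. This preserves the fan-out and multiplies $\gamma_{p,q}$ by $J^{r-1}$, so both infima are zero. Theorem 2 covers the remaining cases. ∎

**Per-unit regularization.** Among group norms with $r\ge1$, only per-unit $\ell_1$ regularization has $q=\infty$. Beyond two layers, it is therefore the only one that is indifferent to sharing.

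**Overall regularization.** For weight decay ($p=q=2$), forbidding sharing can multiply $\gamma$ by order $H^{(d-1)(d-2)/4}$. It can multiply the sum of squared weights by order $H^{(d-1)(d-2)/(2d)}$. Sharing is also forced on the solution: any depth-$d$ network that has unit margin on $S$, with norm within a constant factor of the minimum, contains a hidden unit with $\Omega(H)$ outgoing edges.

**Characterization.** Rescale a tree so that $T(v)=1$ for all hidden units. Theorem 3 then says that weight decay on trees is per-unit regularization with the quasi-norms
$$\ell_2,\ \ell_1,\ \ell_{2/3},\ \dots,\ \ell_{2/d}$$
in successive layers. For $d=2$ this is the equivalence with convex neural networks proved by NTS. The last exponent, $2/d$, is known from parallel architectures (Wang, Ergen and Pilanci, 2023; Zhang and Wang, 2023).

## 5. A Depth Independent Lower Bound

Theorem 2 gives the competitor no more layers than $W^*$ has. NTS also consider the infimum of $\gamma_{p,q}$ over all depths. Can a tree use additional layers in place of sharing? It gains at most a constant factor on our sample.

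**Theorem 5.** *Let $S$ and $W^*$ be as in Theorem 2, with $q<\infty$ and $r\ge1$. Every tree $W$, of any size and depth, that has advantage $\delta$ on $S$ satisfies*
$$\gamma_{p,q}(W)\ge c'\,\delta^d\,H^\beta\,\gamma_{p,q}(W^*),$$
*where $c'>0$ depends only on $p,q$ and the depth $d$ of $W^*$.*

**Proof sketch.** The proof of Theorem 2 loses a constant factor per layer, which we cannot afford here. By (1), however, all children of a unit in layer $l$ except the heaviest have a total relative weight that is exponentially small in $l$. The top of a deep tree is thus a chain with small side inputs. Each link of the chain clamps its input to an interval, and such maps are closed under composition. Regrouping the composition, as in parallel formula evaluation (Brent, 1974), amplifies the side input at layer $l$ by only a polynomial in $l$. The resulting series converges. Appendix C gives the details. ∎

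## 6. Summary and Open Issues

Among the group norms that control the capacity of deep networks, the optimality of trees is special to per-unit $\ell_1$ regularization. Every other one rewards sharing, with an exponent quadratic in the depth. In the worst case, duplication is the best way to reduce fan-out, up to a constant factor.

Our lower bounds fix $d$ and let $H$ grow. We have not determined the leading constant, or the gap at constant width and growing depth. Theorem 5 concerns fan-out one, and we do not know the worst-case cost of fan-out two when extra depth is allowed.

After scaling $S$ into the unit cube, $W^*$ has margin at least $H^{-A}$, but $A$ grows exponentially with $d$ in our construction. It remains open whether some problem on the unit cube is solved with unit margin at norm $\gamma$, while trees need norm superpolynomial in $\gamma$. The circuit-complexity barriers of Vardi and Shamir (2020) suggest that this is much harder.

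## Appendix A. The Hard Sample

In this appendix, constants in $O(\cdot)$ depend only on $d$. Set
$$n=\lfloor H/2\rfloor,\qquad K=\lceil\sqrt n\,\rceil,\qquad N=2n^{d-1},\qquad \epsilon=N^{-d}.$$

### A.1 Construction

A *line* is a finite set of points that differ only in their first coordinate, ordered by that coordinate. For $j=0,\dots,d-1$ we construct a family $\mathcal L_j$ of disjoint lines, each consisting of $2n^j$ integer points of $[-R_j,R_j]^{m_j}$. We also construct a function $f_j$ that takes values $\pm1$ on them. Start with
$$m_0=R_0=1,\qquad\mathcal L_0=\{\{-1,1\}\},\qquad f_0(x)=x.$$

Given stage $j$, write $m=m_j$ and $R=R_j$. Let $L$ be the least positive integer with $K^L\ge2R/\epsilon$, and put
$$M=K^L,\qquad \Delta=5mR,\qquad B=R+1+LK^2M\Delta .$$
An *address* is an $m\times L$ array $t$ with entries in $\{0,\Delta,\dots,(KM-1)\Delta\}$. Define
$$\chi(y)=\sum_{\kappa=0}^{K-1}[y-\kappa M\Delta]_+,\qquad \psi_i(t)=\sum_{l=1}^L\chi(t_{il})\quad(1\le i\le m).$$
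The possible values of an entry form $K$ consecutive *runs* of $M$ values, on which $\chi$ has slopes $1,\dots,K$. Also $0\le\psi_i(t)<B-R$.

The zigzag
$$\zeta(y)=-B+[y+B]_++2\sum_{\omega=1}^{n-1}(-1)^\omega\,[y-(2\omega-1)B]_+$$
satisfies $\zeta(2\omega B+y)=(-1)^\omega y$ for $|y|\le B$ and $0\le\omega<n$. Let
$$\Phi_j(x,t)=(\zeta(x_1),x_2,\dots,x_m)-\psi(t),\qquad f_{j+1}=f_j\circ\Phi_j .$$
For each address $t$ and each $0\le\omega<n$, define the affine embedding
$$\iota_{t,\omega}(\xi)=\big(2\omega B+(-1)^\omega(\xi_1+\psi_1(t)),\ \xi_2+\psi_2(t),\dots,\xi_m+\psi_m(t),\ t\big).$$
On $[-R,R]^m$ these embeddings have disjoint images, and $\Phi_j\circ\iota_{t,\omega}$ is the identity. Let $\mathcal L_{j+1}$ consist of the lines
$$\bigcup_{\omega=0}^{n-1}\iota_{t,\omega}(\ell),$$
one for each address $t$ and each $\ell\in\mathcal L_j$. We may take $m_{j+1}=m(L+1)$ and $R_{j+1}=2nB$.

If $m=O(1)$ and $R=n^{O(1)}$, then $L=O(1)$ and $B=n^{O(1)}$. By induction, $m_j=O(1)$ and $R_j=n^{O(1)}$ at every stage. Let $S$ be the union of the lines in $\mathcal L_{d-1}$, labeled by $f_{d-1}$.

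For $0\le\lambda\le j$, cut a line of $\mathcal L_j$ into $n^\lambda$ consecutive parts of equal cardinality, its *level-$\lambda$ blocks*. For $\lambda\ge1$, such a block is the image under $\iota_{t,\omega}$ of a level-$(\lambda-1)$ block of the preceding stage. Both $\omega$ and the position of that block are determined by the position of its image. The level-$j$ blocks are *pairs*: two points at distance 2 with opposite labels.

### A.2 The Network $W^*$

On the cube of radius $R_{j+1}$, the map $\Phi_j$ has the form $V_j[U_j(\cdot)+b]_++b'$. It uses $n$ units for $\zeta$ and $mLK$ units for $\psi$. Another $m-1$ units carry the coordinates $x_i=[x_i+R_{j+1}]_+-R_{j+1}$. The total is $n+O(\sqrt n)\le H-1$ for large $H$.

The rows of $U_j$ are coordinate vectors, and the entries of $V_j$ lie in $[-2,2]$. Hence $f_{d-1}$ is computed on $S$ by the depth-$d$ network with matrices
$$U_{d-2},\quad U_{d-3}V_{d-2},\quad\dots,\quad U_0V_1,\quad V_0,$$
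all of whose entries lie in $[-2,2]$.

To remove the biases, append to $S$ a constant integer coordinate, of size $n^{O(1)}$, that exceeds their absolute values. Carry it through the network with one more unit per layer. The biases then become weights in $[-1,1]$. This is $W^*$.

Its first layer has norm at most $2H^{1/q}$, its last at most $2H^{1/p}$, and every other layer at most $2H^r$. Therefore
$$\gamma_{p,q}(W^*)\le2^dH^{(d-1)r}.\tag{2}$$
A competing network can absorb the constant coordinate into its biases without increasing its norm, so we ignore that coordinate from now on.

### A.3 Shallow Networks Are Almost Affine on Blocks

The path norm $\phi$ of a network is the sum, over input-output paths, of the product of the absolute weights. The *deviation* of a function on a block is its sup-norm distance there from the affine functions.

**Lemma 6.** *Let $0\le\lambda\le j\le d-1$, and let $z$ be computed by a network on $\mathbb R^{m_j}$ with $\lambda$ hidden layers and path norm $\phi$. Choose a line of $\mathcal L_j$ uniformly. The expected deviation of $z$ on the level-$\lambda$ block in any fixed position is at most $\lambda\epsilon\phi$.*

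**Proof.** We use induction on $\lambda$, the case $\lambda=0$ being trivial. For $\lambda\ge1$, use the notation of the step from stage $j-1$ to stage $j$. The random line is given by independent uniform $t$ and $\ell$, and the position of the block fixes $\omega$.

Consider a first-layer unit with weights $w$ on $x$ and $\alpha$ on $t$. Put $w'=((-1)^\omega w_1,w_2,\dots,w_m)$. Its pre-activation at $\iota_{t,\omega}(\xi)$ is $\theta(t)+\langle w',\xi\rangle$, where
$$\theta(t)=\text{const}+\sum_{i,l}\big(w'_i\chi(t_{il})+\alpha_{il}t_{il}\big).$$
Call the unit *cut* if $|\theta(t)|<R\|w\|_1$. We claim that this has probability at most $\epsilon/R$.

We may assume $w\neq0$. Choose $i$ with $|w_i|=\|w\|_\infty$. As a function of $t_{il}$, the slopes of $\theta$ on the $K$ runs are spaced $|w_i|$ apart. So for each $l$, at most one run has slope smaller than $|w_i|/2$ in absolute value. With probability at least $1-K^{-L}$, some $t_{il}$ lies outside that run.

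Condition on the runs of all entries, take the first such $l$, and condition also on the values of all entries other than $t_{il}$. Then $\theta$ takes $M$ equally likely values, spaced at least $\Delta|w_i|/2>2R\|w\|_1$ apart. At most one of them makes the unit cut. The probability of being cut is therefore at most $2/M\le\epsilon/R$, as claimed.

Now fix $t$. On $\xi\in[-R,R]^m$, the output of an uncut unit is either identically zero or equal to $\theta(t)+\langle w',\xi\rangle$. Replace the output of each cut unit by the constant $[\theta(t)]_+$, which changes it by at most $R\|w\|_1$. The first layer is now affine and can be merged into the second. This gives a network $\tilde z_t$ on $\mathbb R^m$ with $\lambda-1$ hidden layers and path norm at most $\phi$.

Let $\pi_v$ be the total absolute weight of the paths from first-layer unit $v$ to the output. Since the ReLU is 1-Lipschitz,
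$$\sup_{[-R,R]^m}|z\circ\iota_{t,\omega}-\tilde z_t|\le R\sum_{v\text{ cut}}\pi_v\|w_v\|_1 .$$
As $\sum_v\pi_v\|w_v\|_1\le\phi$, the right side has expectation at most $\epsilon\phi$. For each $t$, the induction hypothesis bounds the expected deviation of $\tilde z_t$ on the corresponding block of $\ell$ by $(\lambda-1)\epsilon\phi$. Adding the two bounds completes the proof. ∎

## Appendix B. Proof of Theorem 2

### B.1 Bends

Let $y_1<\dots<y_N$ be the first coordinates of a line of $\mathcal L_{d-1}$, and let $h$ be a function on it. Define the slopes
$$g_i=\frac{h(y_{i+1})-h(y_i)}{y_{i+1}-y_i}\quad(1\le i<N),\qquad g_0=g_N=0 .$$
The *bend* at $y_i$ is $\nu_i=g_i-g_{i-1}$. For $0<a\le1$, put $P_a(h)=\sum_{i=1}^N|\nu_i|^a$.

**Lemma 7.**

1. *$P_a$ is subadditive, vanishes on constants, and satisfies $P_a(\alpha h)=|\alpha|^aP_a(h)$.*
2. *$P_a([h]_+)\le4P_a(h)$.*
3. *$P_a(h)$ is at least the number of pairs on which $h$ has unit margin at both points.*

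**Proof.** Part 1 follows from the linearity of the bends and the subadditivity of $|\cdot|^a$.

For part 2, consider continuous piecewise linear functions $\varphi$ on $\mathbb R$ with slope zero outside $[y_1,y_N]$. Let $Q(\varphi)$ be the sum of the $a$-th powers of the absolute jumps of $\varphi'$. A jump $J$ in $[y_i,y_{i+1}]$ contributes $\vartheta J$ to $\nu_i$ and $(1-\vartheta)J$ to $\nu_{i+1}$, for some $\vartheta\in[0,1]$, and nothing to other bends. Hence $P_a(\varphi)\le2Q(\varphi)$.

Let $\bar h$ be the linear interpolant of $h$, extended by constants, so that $Q(\bar h)=P_a(h)$. Take a connected component of $\{\bar h\le0\}$. Let $-\alpha\le0$ be the slope just to its left and $\alpha'\ge0$ the slope just to its right, using zero on an unbounded side. The jumps of $\bar h'$ in this component sum to $\alpha+\alpha'$, so they contribute at least $(\alpha+\alpha')^a$ to $Q(\bar h)$. The component contributes at most $\alpha^a+\alpha'^a\le2(\alpha+\alpha')^a$ to $Q([\bar h]_+)$. Outside these components the jumps are unchanged. Thus
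$$P_a([h]_+)\le2Q([\bar h]_+)\le4Q(\bar h)=4P_a(h).$$

For part 3, let $\{y_i,y_{i+1}\}$ be such a pair, and suppose by symmetry that $g_i\ge1$. Let the next such pair begin at index $i'$, with $i'=N$ if there is none. Then $g_l\le0$ for some $i<l\le i'$. This is clear if $i'=N$ or $g_{i'}\le-1$, and otherwise it follows from $h(y_{i+1})\ge1$ and $h(y_{i'})\le-1$. Consequently $\sum_{i<l\le i'}|\nu_l|^a\ge1$. These index ranges are disjoint for different pairs. ∎

### B.2 Bends of a Tree

From now on $q<\infty$ and $r\ge1$, so $1\le s_k\le k$ for $k\ge2$. Expectations are over a uniform line of $\mathcal L_{d-1}$. The letter $C$ denotes constants that depend only on $d,p,q$. Let
$$G_k=n^{(k-1)(k-2)/(2q)}.$$

**Lemma 8.** *For $2\le k\le d$, every unit $v$ in layer $k$ of a tree satisfies*
$$\mathbb E\,P_{1/s_k}(z_v)\le C\,\big(G_kT(v)\big)^{1/s_k}.$$

**Proof.** We use induction on $k$. Put $a=1/s_k$. It suffices to show that every child $u$ of $v$ satisfies
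$$\mathbb E\,P_a(z_u)\le C\,(G_kT(u))^a.\tag{3}$$
Indeed, Lemma 7 and (1) then give
$$\mathbb E\,P_a(z_v)\le4\sum_u|w_{vu}|^a\,\mathbb E\,P_a(z_u)\le4C\,(G_kT(v))^a.$$

If $k=2$, then $z_u$ is affine along the line, with absolute slope at most $T(u)$. So $P_a(z_u)\le2T(u)^a$.

If $k\ge3$, then $z_u$ has $k-2$ hidden layers. We treat the endpoints and the interior points of the level-$(k-2)$ blocks separately.

*Endpoints.* There are $2n^{k-2}$ of them. Put $b=1/s_{k-1}>a$, and note that $1-a/b=a/q$. By Hölder's inequality, the endpoints contribute at most
$$(2n^{k-2})^{a/q}\,P_b(z_u)^{a/b}$$
to $P_a(z_u)$. By Jensen's inequality and the induction hypothesis, the expectation of this is at most
$$C\big(n^{(k-2)/q}G_{k-1}T(u)\big)^a=C\,(G_kT(u))^a.$$

*Interior points.* The path norm of the subtree at $u$ is at most $D\,T(u)$. This is because $\|\cdot\|_1\le D\|\cdot\|_p$ in the first layer, and $\|\cdot\|_1\le\|\cdot\|_{1/s_l}$ in each layer $l\ge2$.

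The bend at an interior point involves only points of its block, and it vanishes for affine functions. Since the points are at least one apart, its absolute value is at most four times the deviation on the block. By Lemma 6 and Jensen's inequality, the expected contribution of all interior points is at most
$$N\big(4d\epsilon D\,T(u)\big)^a\le\big(4dD\,T(u)\big)^a,$$
where we used $N\epsilon^a=N^{1-d/s_k}\le1$. As $G_k\ge1$, this proves (3). ∎

### B.3 Completing the Proof

Let $W$ have advantage $\delta$. Then it has unit margin at both points of at least a $2\delta$ fraction of all pairs. Each line has $n^{d-1}$ pairs, so Lemma 7 gives
$$\mathbb E\,P_{1/s_d}(f_W)\ge2\delta n^{d-1}.\tag{4}$$

We may assume that $W$ has depth exactly $d$. Indeed, replacing the output $z$ by $[z+b]_+-b$, with $b$ large, adds a layer while preserving the norm, the fan-out bound and the values on $S$.

Suppose first that $W$ is a tree. We have $G_d=n^\beta$, $s_d\le d$ and $(d-1)s_d=(d-1)r+2\beta$. Theorem 3, Lemma 8 and (4) therefore give
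$$\gamma_{p,q}(W)\ge T(W)\ge\frac{(2\delta n^{d-1}/C)^{s_d}}{n^\beta}\ge c\,\delta^d\,n^{(d-1)r+\beta}.\tag{5}$$
Together with (2) and $n\ge H/3$, this proves the theorem for $F=1$.

If $W$ has fan-out at most $F$, Theorem 1 gives a tree that computes the same function with norm at most $F^\beta\gamma_{p,q}(W)$. Applying (5) to that tree proves the general case. ∎

## Appendix C. Proof of Theorem 5

Fix $a=1/s_d$. For $h:S\to\mathbb R$, put $\mathcal P(h)=G_d^{-a}\,\mathbb E\,P_a(h)$. This functional inherits parts 1 and 2 of Lemma 7.

For $k\ge d$, let $C_k$ be the least constant such that $\mathcal P(z_v)\le C_kT(v)^a$ for every layer-$k$ unit of every tree. Lemma 8 gives $C_d\le C$. For $k>d$ we have $as_k\ge1$, so $\sum_u\rho_u^{as_k}\le1$ and $C_k\le4C_{k-1}$. It suffices to bound $\sup_kC_k$ in terms of $d,p,q$, since (4) then yields (5) at every depth.

**Clamps.** A *clamp* is a map of the form
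$$\Gamma(h)=\operatorname{med}(\sigma h+Z,\,X,\,Y),$$
where $\sigma\in\{\pm1\}$, the symbols $X,Y,Z$ denote functions on $S$, and the median is pointwise. The cost of this representation is $|\Gamma|=\mathcal P(X)+\mathcal P(Y)+\mathcal P(Z)$.

**Lemma 9.** *A composition of clamps is a clamp. For an absolute constant $\kappa\ge1$,*
$$\mathcal P(\Gamma(h))\le\kappa\big(|\Gamma|+\mathcal P(h)\big),\qquad|\Gamma_2\circ\Gamma_1|\le\kappa\big(|\Gamma_1|+|\Gamma_2|\big).$$

**Proof.** The median of three numbers is a fixed expression in maxima and minima. Since $\max(X,Y)=X+[Y-X]_+$ and $\min(X,Y)=X-[X-Y]_+$, Lemma 7 gives the first inequality.

At each point of $S$, the map $\Gamma_2$ is monotone, so it commutes with the median. Moreover, $\Gamma_2(X_1)$ and $\Gamma_2(Y_1)$ lie between $X_2$ and $Y_2$. Clamping to an interval and then to a subinterval is the same as clamping to the subinterval. Hence
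$$\Gamma_2(\Gamma_1(h))=\operatorname{med}\big(\sigma_2\sigma_1h+\sigma_2Z_1+Z_2,\ \Gamma_2(X_1),\ \Gamma_2(Y_1)\big).$$
The second inequality now follows from the first, after enlarging $\kappa$. ∎

Since $q<\infty$, the exponent $s_l$ grows linearly in $l$. We can therefore choose $k_0\ge d$, depending only on $d,p,q$, such that
$$\sum_{l>k_0}16\,\kappa^{2\log_2l+2}\,2^{-as_l}\le\tfrac12 .\tag{6}$$

**The heavy chain.** Let $v$ be a unit in layer $k>k_0$. Assume $T(v)>0$, since otherwise $z_v$ is constant. Starting from $v_k=v$, let $v_{l-1}$ be a child of $v_l$ of largest share, and continue down to $v_{k_0}$. Rescale the units below $v$ so that the weights along this chain are signs $\sigma_l$. Then $T(v_l)\le T(v)$, and
$$z_{v_l}=\sigma_l[z_{v_{l-1}}]_++e_l,$$
where $e_l$ collects the bias and the other children.

Each of those other children has share at most $\frac12$. Summing over them,
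$$\mathcal P(e_l)\le4C_{l-1}T(v_l)^a\sum_{u\ne v_{l-1}}\rho_u^{as_l}\le8\,C_{l-1}2^{-as_l}T(v)^a .$$
Because $S$ is finite, for a large enough constant $b$ we have $z_{v_l}=\Gamma_l(z_{v_{l-1}})$, where
$$\Gamma_l(h)=\operatorname{med}(\sigma_lh+e_l,\ e_l,\ \sigma_lb),\qquad|\Gamma_l|=2\mathcal P(e_l).$$

**Regrouping.** Split $\Gamma_k\circ\dots\circ\Gamma_{k_0+1}$ into groups with indices $2^i\le l<2^{i+1}$. Compose each group by a balanced bracketing, which has depth at most $i$. Then merge the groups one at a time, starting from the highest. Group $i$ takes part in at most $i+1$ merges, so $\Gamma_l$ takes part in at most $2\log_2l+1$ compositions altogether. By Lemma 9,
$$\mathcal P(z_v)\le\kappa\,\mathcal P(z_{v_{k_0}})+\sum_{l=k_0+1}^k\kappa^{2\log_2l+2}\,|\Gamma_l| .$$
With (6), this gives
$$C_k\le\kappa C_{k_0}+\tfrac12\max_{k_0\le l<k}C_l .$$
By induction, $C_k\le2\kappa C_{k_0}\le2\kappa\,4^{k_0-d}C_d$ for all $k\ge k_0$. For $d\le k<k_0$ the same final bound follows from $C_k\le4C_{k-1}$. This completes the proof. ∎
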